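# Pandora's Problem with Deadlines in One Backward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

In Pandora's problem a decision maker pays to open boxes with independent, non-negative random values, and keeps the best value she finds. Berger, Ezra, Feldman, and Fusco (2024) added deadlines and time slots to this model. They proved that an efficiently computable threshold strategy earns a $\left(\frac{e-1}{4e}-\varepsilon\right)$ fraction of the optimal expected utility.

We give a short, elementary proof of their theorem, with the slightly larger constant $1/6$. As in their work, efficiency assumes access to expectations of the given distributions. One greedy pass over the days, from last to first, produces both the order and the threshold. The analysis consists of a counting argument and an induction with two cases. Larger constants are known for deadlines, and our contribution is the simplicity of the proof.

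## Introduction

Pandora's problem (Weitzman 1979) asks how to search among alternatives when learning the value of each one has a price. An employer, for example, pays for every interview and hires only one candidate. Berger et al. (2024) studied what happens when candidates do not wait. In their model each box has a *deadline*, after which it cannot be chosen, and possibly a set of *time slots*, outside which it cannot be opened.

Their main theorem says that a fixed order and a single threshold, both efficiently computable, achieve a $\left(\frac{e-1}{4e}-\varepsilon\right)$-approximation, where $\frac{e-1}{4e}\approx0.158$. The proof passes through reservation values, an adaptivity gap theorem (Bradac, Singla, and Zuzic 2019), submodular maximization over a matroid (Vondrák 2008), and a prophet inequality. We prove the theorem directly from the definitions.

**Our results.** Throughout, the values $V_i$ are independent and non-negative, with finite means, and we can evaluate the expectations $\mathbb E[(V_i-x)^+]$. There are $n$ boxes and $m$ days.

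**Result 1** (see Theorem 1)**.** For Pandora's Problem with Time Slots, a deterministic algorithm finds in $O(nm)$ steps a threshold strategy that earns at least $1/6$ of the optimal expected utility.

**Result 2** (see Corollary 1)**.** The same guarantee holds for Pandora's Problem with Deadlines, with $O(n^2)$ steps.

Both results also hold if the distributions are accessed exactly as in Berger et al., through reservation values and their *exp-max* oracle (Proposition 1). Since $\frac16>\frac{e-1}{4e}$, their theorem follows in full.

**Technical Challenges and Techniques.** The best boxes to schedule depend on the threshold, and the best threshold depends on the boxes scheduled. The simplest earlier proof we know, by Qin et al. (2026), resolves this circularity with a fixed point. For each threshold $x$, they weight the boxes using reservation values and compute the maximum weight $W(x)$ of a feasible set. They bound the optimum from above and a threshold strategy from below in terms of $W$. They then show that $W(x)=x$ has a solution, and find it by binary search with a Lipschitz estimate or by linear programming. This gives the better factor $1/2$. Their result is stated for deadlines, where a dynamic program computes $W(x)$. With time slots, computing $W(x)$ is a weighted matching problem.

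We avoid the circularity by filling the calendar backwards. When we reach a day, the value of the later days is already known, so we give that day to the unused box that increases this value the most. If $z_1$ is the value at the end of the pass, then no strategy earns more than $3z_1$. The threshold $z_1/2$, used on a prefix of the schedule, earns at least $z_1/2$. The argument has no optimization over feasible sets, no equation to solve, and no reservation values.

**Related Work.** Between Berger et al. (2024) and Qin et al. (2026), Amanatidis et al. (2025) brought the factor for deadlines arbitrarily close to $1/4$ within the original framework. Nanda Kishore B (2026) extends the argument of Qin et al. to boxes that disappear at random.

Several of our ingredients are known. Splitting a reward into a base level and an excess is the method of Samuel-Cahn (1984), and our inequality (3) is Lemma 1 of Qin et al. in a form without reservation values. Telescoping the values of a backward induction is a standard way to prove the prophet inequality of Krengel and Sucheston (1978); see also Hill and Kertz (1981). Charging each greedy step twice is the usual analysis of greedy matching (cf. Fisher, Nemhauser, and Wolsey 1978). Setting the threshold at half of a benchmark follows Kleinberg and Weinberg (2019) and, for Pandora's problem, Esfandiari et al. (2019). Slots are also processed in reverse time by Zhang, Sarpe, and Gionis (2025), who place advertisements greedily, and by Penumatsa and Udwani (2026), who study pricing with deadlines. What we add is the observation that one greedy recurrence both bounds the adaptive optimum and supplies a single threshold. Our proofs do not rely on any cited result.

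## Model and Preliminaries

We use the model of Berger et al. (2024). Box $i\in[n]=\{1,\dots,n\}$ has a cost $c_i\ge0$ and a hidden value $V_i\ge 0$. The values are independent, with known distributions and finite means. We write $x^+=\max\{x,0\}$.

**Pandora's Problem with Time Slots.** There are $m$ days. Box $i$ has a deadline $d_i$ and a set of slots $T_i\subseteq[m]$. On day $t$ a strategy may open one unopened box $i$ with $t\in T_i$, paying $c_i$ and seeing $V_i$, or it may skip the day. It then halts or continues. Its decisions may depend on everything it has seen.

Let $S(\pi)$ be the set of boxes that strategy $\pi$ opens. If $\pi$ halts on day $t$, its reward $V(\pi)$ is the largest $V_i$ with $i\in S(\pi)$ and $d_i\ge t$, or $0$ if there is none. Its expected utility is
$$\mathsf u(\pi)=\mathbb E\Big[V(\pi)-\sum_{i\in S(\pi)}c_i\Big],$$
and $\mathrm{OPT}=\sup_\pi\mathsf u(\pi)$.

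Call box $i$ *available* on day $t$ if $t\in T_i$ and $t\le d_i$. We may assume that strategies open only available boxes. Indeed, an expired box gives no reward, and a strategy can simulate its value for free.

**Pandora's Problem with Deadlines.** This is the case $m=n$ and $T_i=[n]$ for all $i$, with no skipping of days.

**Threshold strategies.** We represent a skipped day by a *dummy* box of value $0$ and cost $0$. A threshold strategy consists of a number $\tau$ and a sequence $\sigma=(i_1,\dots,i_k)$. Each $i_t$ is a dummy or a box available on day $t$, and no real box appears twice. The strategy opens $i_t$ on day $t$, and halts as soon as it sees a value of at least $\tau$ or exhausts $\sigma$.

**Efficiency.** Define the *gain* of box $i$ over a level $x\ge0$ by
$$g_i(x)=\mathbb E[(V_i-x)^+]-c_i=\mathbb E[\max\{V_i,x\}]-c_i-x .$$
This is what opening box $i$ is worth to someone who is already guaranteed $x$. It is non-increasing in $x$, and it is $0$ for a dummy. We count an evaluation of $g_i$ as one step, like an arithmetic operation. For an explicitly listed distribution, it is a sum over the support. Berger et al. compute roots of the same expressions (the reservation values) and also use an oracle for expected maxima over sets of boxes.

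## Our Algorithm

The algorithm has two steps.

**Finding the order.** Set $z_{m+1}=0$. For $t=m,m-1,\dots,1$, let the set $C_t$ of *candidates* consist of a dummy and all boxes available on day $t$ other than $i_{t+1},\dots,i_m$. Set
$$z_t=z_{t+1}+\max_{i\in C_t}\,g_i(z_{t+1}),\tag{1}$$
and let $i_t$ be a candidate attaining the maximum. Because of the dummy, $z_1\ge z_2\ge\dots\ge z_{m+1}=0$.

**Finding the threshold.** Set $\tau=z_1/2$, and let $k\in[m]$ be the last day with $z_k\ge\tau$. Output $\tau$ and $\sigma=(i_1,\dots,i_k)$.

**Theorem 1.** *For every instance of Pandora's Problem with Time Slots, the algorithm above computes a threshold strategy with expected utility at least $\mathrm{OPT}/6$. It uses $O(nm)$ gain evaluations and arithmetic operations. In particular, it is a $\left(\frac{e-1}{4e}-\varepsilon\right)$-approximation for every $\varepsilon\in(0,1)$.*

*Proof.* By the definition of $C_t$, the output is a valid threshold strategy, and each day takes $O(n)$ steps. Let $\mathrm{ALG}$ be its expected utility. We compare both $\mathrm{OPT}$ and $\mathrm{ALG}$ with $z_1$.

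**Lemma 1.** $\mathrm{OPT}\le3z_1$.

*Proof of Lemma 1.* Since gains are non-increasing, (1) gives
$$g_i(z_1)\le g_i(z_{t+1})\le z_t-z_{t+1}\qquad\text{for every } i\in C_t.\tag{2}$$
Fix a strategy $\pi$. In every realization, $V(\pi)\le z_1+\sum_{i\in S(\pi)}(V_i-z_1)^+$. The event $i\in S(\pi)$ is independent of $V_i$, because $\pi$ decides to open a box before seeing its value. Subtracting the costs and taking expectations, we get
$$\mathsf u(\pi)\le z_1+\mathbb E\Big[\sum_{i\in S(\pi)}g_i(z_1)\Big].\tag{3}$$

Now fix a realization, and charge each box $i\in S(\pi)$ to a day on which it is a candidate:

- If $i=i_t$ for some $t\in[m]$, charge it to day $t$.
- Otherwise $i$ is a candidate on every day on which it is available. Charge it to the day on which $\pi$ opens it.

Each day receives at most one charge of each kind. By (2), the sum in (3) is therefore at most $2\sum_{t=1}^m(z_t-z_{t+1})=2z_1$. $\square$

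**Lemma 2.** $\mathrm{ALG}\ge z_1/2$.

*Proof of Lemma 2.* Let $a_t$ be the expected utility of our strategy when started on day $t$, counting all its costs but only a reward of at least $\tau$. Such a reward is collected on the day it is seen, so it has not expired. Thus $\mathrm{ALG}\ge a_1$ and $a_{k+1}=0$. For $t\le k$, writing $V=V_{i_t}$, independence gives
$$a_t=\mathbb E\big[V\cdot\mathbb I_{\{V\ge\tau\}}+a_{t+1}\cdot\mathbb I_{\{V<\tau\}}\big]-c_{i_t}.\tag{4}$$

We show by backward induction that $a_t+\tau\ge\max\{\tau,z_t\}$. This holds for $t=k+1$, since $z_{k+1}\le\tau$. For $t\le k$, consider the two outcomes in (4):

- If $V\ge\tau$, then $V+\tau\ge\max\{V,2\tau\}\ge\max\{V,z_{t+1}\}$, because $2\tau=z_1$.
- If $V<\tau$, then $a_{t+1}+\tau\ge\max\{\tau,z_{t+1}\}\ge\max\{V,z_{t+1}\}$, by induction.

Adding $\tau$ to both sides of (4) now gives
$$a_t+\tau\ \ge\ \mathbb E[\max\{V,z_{t+1}\}]-c_{i_t}\ =\ z_t\ \ge\ \tau,$$
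where the equality is (1) and the last step uses $t\le k$. This completes the induction. Hence $a_1\ge z_1-\tau=z_1/2$. $\square$

The two lemmas give $\mathrm{ALG}\ge \mathrm{OPT}/6$. Finally, $\frac16>\frac{e-1}{4e}$ is equivalent to $e<3$. $\square$

**Corollary 1.** *For Pandora's Problem with Deadlines, a threshold strategy with expected utility at least $\mathrm{OPT}/6$ can be computed with $O(n^2)$ gain evaluations and arithmetic operations.*

*Proof.* Apply Theorem 1 with $m=n$ and $T_i=[n]$. Allowing skips cannot decrease the optimum. If $\tau=0$, then $\mathrm{OPT}=0$ and we open nothing. Otherwise, delete the dummies from $\sigma$. This only moves boxes to earlier days, and it leaves $a_1$ unchanged. $\square$

**Using the exp-max oracle instead.** The proof of Theorem 1 is complete. We now check that the result does not depend on how we access the distributions. The algorithm of Berger et al. uses the reservation values $r_i$, defined by $\mathbb E[(V_i-r_i)^+]=c_i$, with $r_i=\infty$ allowed when $c_i=0$. It also uses an oracle that returns $\mathbb E[\max_{i\in S}Y_i]$ for $S\subseteq[n]$, where $Y_i=\min\{V_i,r_i\}$. The same pass can be run on these data, with the usual threshold argument (Samuel-Cahn 1984; Esfandiari et al. 2019) in place of Lemma 2.

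**Proposition 1.** *Given the reservation values, the guarantees of Theorem 1 and Corollary 1 can be achieved with exp-max queries in place of gain evaluations.*

*Proof.* For $x\le r_i$ we have $(V_i-x)^+-(V_i-r_i)^+=(Y_i-x)^+$, so $g_i(x)=\mathbb E[(Y_i-x)^+]$. For $x>r_i$ we have $g_i(x)\le0=\mathbb E[(Y_i-x)^+]$. Dummies have $r_i=Y_i=0$.

Put $M_{m+1}=0$ and $M_t=\max\{Y_{i_t},M_{t+1}\}$, now choosing $i_t\in C_t$ to maximize $z_t=\mathbb E[M_t]$. Each candidate takes one query, from which dummies and boxes with $r_i<0$ are omitted. The $z_t$ are again non-increasing. For $i\in C_t$, the variables $Y_i$ and $M_{t+1}$ are independent, so Jensen's inequality gives
$$z_t-z_{t+1}\ge\mathbb E[(Y_i-M_{t+1})^+]\ge\mathbb E[(Y_i-z_{t+1})^+]\ge g_i(z_{t+1}).$$
Thus (2) holds, and so does Lemma 1.

Take $\tau=z_1/2$ and $k=m$, and open a dummy in place of $i_t$ whenever $r_{i_t}<\tau$. The box used on day $t$ then has gain $G_t=\mathbb E[(Y_{i_t}-\tau)^+]\ge0$ over $\tau$, and $\sum_tG_t\ge\mathbb E[M_1]-\tau=\tau$. Applied to that box, (4) reads
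$$a_t=G_t+\tau\Pr[V\ge\tau]+a_{t+1}\Pr[V<\tau]\ \ge\ G_t+\min\{\tau,a_{t+1}\}.$$
By induction $a_t\ge\min\{\tau,\sum_{s\ge t}G_s\}$, so $a_1\ge\tau\ge\mathrm{OPT}/6$. The deadline case follows as in Corollary 1. $\square$

## Discussion and Further Directions

The constant $1/6$ is the product of two losses: a factor $3$ in Lemma 1, and a factor $2$ for using a single threshold. The second loss disappears if the threshold may change from day to day. Follow the whole schedule $(i_1,\dots,i_m)$ defined by (1), and halt on day $t$ if $V_{i_t}\ge z_{t+1}$. By backward induction this earns at least $z_1$, which is a $1/3$-approximation. We do not know whether a single greedy pass can match the factor $1/2$ of Qin et al. (2026).
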